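\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\C}{\mathcal C}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\veps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemm}{Lemma}
\theoremstyle{remark}
\newtheorem{rema}{Remark}

\title{The longest closure survived by a 2D-traffic system\\ near the end of its saturation phase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the minplus traffic dynamics of two circular roads with one junction, where the priority road is $\mu>1$ times as long as the other. On an interval of densities it has three eigenvalues: $1/4$, $0$, and one in between. Starting from the regime of flow $1/4$, how long can the junction be closed without causing a gridlock? We answer for long roads and for densities near the upper end of the interval. Let $\Delta/4$ be the number of vehicles missing to reach that end. If the junction is simply reopened, then on an explicit range of densities the critical duration is asymptotic to $\Delta/(\varphi_k-1)$, where $k=\lceil\mu\rceil$ and $\varphi_k$ is the $k$-bonacci constant. If it may be closed again at chosen times, the critical duration is $R(\mu)\Delta$ to first order in the distance to the upper end, where $2R(\mu)$ is the mean ruin time of a random walk. The function $R$ jumps at every rational, and it exceeds the first constant unless $\mu$ is an integer. So further closures can prevent a gridlock. To the same order, the middle eigenvalue is the least flow that can be sustained without gridlock.
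\end{abstract}

%--------------------------
\section{Introduction}
%--------------------------

This note concerns the model of two circular roads with one priority junction whose additive eigenvalue problem was solved by Farhi~\cite{Far09}. When the priority road is the longer one, he found densities at which the junction can work at capacity, be frozen, or carry an intermediate flow. We ask how large a disturbance is needed to pass from the first regime to the second, and what the third one means. The disturbance is a temporary closure of the junction.

Farhi, Goursat and Quadrat compared the eigenvalue with the average flow in~\cite{FGQa,FGQb}. Where the eigenvalue is not unique, the simulations of~\cite{FGQb} give the flow zero. Allamigeon, Capetillo and Gaubert~\cite{ACG} proved that stationary regimes exist for a large class of systems with priorities. In other traffic models, Daganzo~\cite{Dag} described the gridlock of a ring road and its prevention by metering, and Gan, Jin and Gayah~\cite{GJG} studied the stability of the multiple stationary states of a signalized double ring. We know of no earlier determination of a critical disturbance for the present model.

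We obtain two thresholds, one without control (Theorem~\ref{free}) and one when the junction may be closed again later (Theorem~\ref{ctrl} and Corollary~\ref{limit}). The conditions for recovery hold at every size, under assumption $(H)$ below. We prove that they are sharp for long roads near the end of the saturation phase. In~\cite{Far09} the eigenvalue problem is read as a stochastic control problem when the priority road is the shorter one. Our random walk is in the same spirit, but it moves along the time axis and bounds whole trajectories.

We use the ordinary algebraic notation. The non priority road has size $n$ and the priority road has size $m$. The cumulated flows $x_i^t$ obey:
\begin{align*}
 &x_i^{t}=\min\{a_{i-1}+x_{i-1}^{t-1},\ \bar a_i+x_{i+1}^{t-1}\},\qquad i\ne 1,n,n+1,n+m,\\
 &x_{n}^{t}=\min\{\bar a+x_1^{t-1}+x_{n+1}^{t-1}-x_{n+m}^{t},\ a_{n-1}+x_{n-1}^{t-1}\},\\
 (DS):\qquad
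 &x_{n+m}^{t}=\min\{\bar a+x_1^{t-1}+x_{n+1}^{t-1}-x_{n}^{t-1},\ a_{n+m-1}+x_{n+m-1}^{t-1}\},\\
 &x_1^{t}=\min\{a_n+(x_n^{t-1}+x_{n+m}^{t-1})/2,\ \bar a_1+x_2^{t-1}\},\\
 &x_{n+1}^{t}=\min\{a_{n+m}+(x_n^{t-1}+x_{n+m}^{t-1})/2,\ \bar a_{n+1}+x_{n+2}^{t-1}\},
\end{align*}
where $0\le a_i\le1$, $\bar a_i=1-a_i$ and $\bar a=1-a_n-a_{n+m}\ge0$. The constants $a_n$ and $a_{n+m}$ are placed as in the eigenvalue problem of~\cite{Far09}. We write $b_n,\bar b_n$ for the sums of the $a_i$ and of the $\bar a_i$ over $1\le i<n$, and $b_m,\bar b_m$ for their sums over $n<i<n+m$.

Let $N=\sum_i a_i$ be the number of vehicles and $d=N/(n+m-1)$ the density. The saturation phase ends at $d_2=(3n+m-2)/[4(n+m-1)]$. Our main parameter is the margin
$$\Delta=3n+m-2-4N=4(n+m-1)(d_2-d).$$
We assume throughout:
$$(H):\qquad 2\le\Delta\le 2n-4,\qquad \Delta<m-n-2.$$
Up to half a vehicle at each end, this is the region D of \cite[Remark~2]{Far09}. In it, $1/4$, $0$ and
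$$\lambda_*=\frac14-\frac{\Delta}{4(m-n-2)}$$
are eigenvalues. By the proof of \cite[Theorem~2]{Far09}, the eigenvalue $1/4$ has an eigenvector $x^0$ with
\begin{equation}\label{vec}
\begin{aligned}
 &x_1^0=0, && x_n^0=\bar a-b_m+(m-3)/4,\\
 &x_{n+1}^0=a_{n+m}-a_n,\qquad && x_{n+m}^0=x_{n+1}^0+b_m-(m-1)/4 .
\end{aligned}
\end{equation}

We set $x^t=x^0+t/4$ for $t\le0$. A \emph{schedule} is a set $\C\subset\{1,2,\dots\}$ of times at which no vehicle enters the junction. For $t\in\C$, the second and third equations of $(DS)$ are replaced by $x_n^t=x_n^{t-1}$ and $x_{n+m}^t=x_{n+m}^{t-1}$. At all other times the priority rule applies. The system \emph{recovers} if $x^t-t/4$ stays bounded as $t\to\infty$. It \emph{freezes} if $x^t$ stays bounded.

By the \emph{long road limit} we mean
$$n\to\infty,\qquad m=\lfloor\mu n\rfloor,\qquad \Delta/n\to\delta,$$
with $\mu>1$ and $0<\delta<\min\{2,\mu-1\}$ fixed. This fixes the limits of the ratio $r=n/(n+m-1)$ and of the density: $r\to1/(1+\mu)$ and $d_2-d\to\delta/[4(1+\mu)]$.

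%--------------------------
\section{Reducing the dynamics}
%--------------------------

We first eliminate the interior of the roads. In this section we write $p=x_1$, $q=x_{n+1}$, $u=x_n$, $v=x_{n+m}$ and $w=(u+v)/2$.

\begin{lemm}\label{four}
For every schedule, $x^t$ is nondecreasing in $t$, and
\begin{align*}
 &p^t=\min\{a_n+w^{t-1},\ \bar b_n+u^{t-n+1}\},\\
 &q^t=\min\{a_{n+m}+w^{t-1},\ \bar b_m+v^{t-m+1}\},\\
 &v^t\le\min\{\bar a+p^{t-1}+q^{t-1}-u^{t-1},\ b_m+q^{t-m+1}\},\\
 &u^t\le\min\{\bar a+p^{t-1}+q^{t-1}-v^{t},\ b_n+p^{t-n+1}\},
\end{align*}
with equality in the last two lines when $t\notin\C$.
\end{lemm}

\begin{proof}
There are three steps.
\begin{itemize}
\item We show by induction that $x^{t-1}\le x^t$ and that all the relations of $(DS)$ hold with $\le$, even when $t\in\C$. Only $v$ and $u$ need an argument. Since $u^{t-1}+v^{t-1}\le\bar a+p^{t-1}+q^{t-1}$, the right-hand side for $v^t$ in $(DS)$ is at least $v^{t-1}$. So $v^t$ lies between $v^{t-1}$ and this right-hand side. It follows that $\bar a+p^{t-1}+q^{t-1}-v^t\ge u^{t-1}$, which gives the same conclusion for $u$. Combining the inequalities of two neighbouring cells, we also get $x_i^t\le x_i^{t-2}+1$ for every $i$.

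\item For $1\le i\le n$ we have a discrete form of Newell's formula~\cite{New}:
\begin{equation}\label{road}
 x_i^t=\min\Big\{\sum_{j=1}^{i-1}a_j+p^{t-i+1},\ \sum_{j=i}^{n-1}\bar a_j+u^{t-n+i}\Big\}.
\end{equation}
The inequality $\le$ follows by chaining. For the converse, follow the minimizing terms of $(DS)$ backward from $(i,t)$ until the index is $1$ or $n$. This happens after finitely many steps, because a change of direction gives $x_j^s=x_j^{s-2}+1$, which is false for $s\le0$. If the path ends at $1$ and raises the index $l$ times, then
$$x_i^t=\sum_{j<i}a_j+l+p^{t-i+1-2l}\ge\sum_{j<i}a_j+p^{t-i+1}.$$
The case where it ends at $n$ is symmetric. The same formula holds on the priority road.

\item Substituting (\ref{road}) in $(DS)$ gives the four relations, each with one more term in the minimum: $1+p^{t-2}$, $1+q^{t-2}$, $1+v^{t-2}$ and $1+u^{t-2}$ respectively. Each of these is at least the first term of its minimum. For $u$ and $v$ this follows from $\bar a+p^{t-1}+q^{t-1}\le1+u^{t-2}+v^{t-2}$. For $p$ it follows from
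$$2w^{t-1}\le\bar a+p^{t-2}+q^{t-2}\le 1-a_n+p^{t-2}+w^{t-1},$$
and likewise for $q$.\qedhere
\end{itemize}
\end{proof}

We measure each counter by its lag behind the stationary regime. Put $U_t=t-4(u^t-u^0)$, define $V_t,P_t,Q_t$ in the same way, and put $J_t=(U_t+V_t)/2$. The lags vanish for $t\le0$ and increase by at most $1$ at each step. At a time $t\in\C$, the lags $U$, $V$ and $J$ increase by exactly $1$.

\begin{theo}\label{red}
For every schedule and every $t$,
\begin{align}
 &2J_t\ge J_{t-2}+\max\{J_{t-2},\ U_{t-n}-\Delta\},\quad\text{with equality if }t\notin\C,\label{R1}\\
 &U_t=\min\{U_{t-1}+1,\ 2J_t-J_{t-m}\}.\label{R2}
\end{align}
Moreover $U_t\ge J_t-1$, and $J_s\le J_t+1$ whenever $s\le t$.
\end{theo}

\begin{proof}
Put $\Gamma=2n-2-\Delta\ge2$. Using (\ref{vec}), Lemma~\ref{four} reads:
\begin{align*}
 &P_t=\max\{J_{t-1},\ U_{t-n+1}-\Delta\},\\
 &Q_t=\max\{J_{t-1},\ V_{t-m+1}-2m+2\},\\
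 &V_t\ge\max\{P_{t-1}+Q_{t-1}-U_{t-1}-1,\ Q_{t-m+1}\},\\
 &U_t\ge\max\{P_{t-1}+Q_{t-1}-V_t,\ P_{t-n+1}-\Gamma\},
\end{align*}
with equalities for $t\notin\C$. Thus $2J_t\ge P_{t-1}+Q_{t-1}\ge2J_{t-2}$. Together with $J_s\le J_{s-1}+1$, this gives $J_s\le J_t+1$ for $s\le t$. It also gives
\begin{equation}\label{slow}
 U_t\ge 2J_{t-2}-V_t\ge U_{t-2}-2 .
\end{equation}
We prove by induction that $Q_t=J_{t-1}$, that $U_t\ge J_t-1$, and (\ref{R1}), (\ref{R2}). The first claim holds because $V_{t-m+1}\le J_{t-m+1}+1\le J_{t-1}+2$. Put $\tilde J=(P_{t-1}+Q_{t-1})/2$. Then $2\tilde J$ is the right-hand side of (\ref{R1}), and $J_{t-2}\le\tilde J\le J_t$.
\begin{itemize}
\item Let $t\in\C$. Then $U-J$ does not change, and $U_t=U_{t-1}+1$. The inequality $V_t\ge J_{t-m}$ says that $U_t\le2J_t-J_{t-m}$, so (\ref{R2}) holds.
\item Let $t\notin\C$, and put $\tilde U=2\tilde J-V_t=\min\{U_{t-1}+1,\ 2\tilde J-J_{t-m}\}$. We have $U_{t-1}+1\ge J_{t-1}\ge\tilde J-1$ and $J_{t-m}\le\tilde J+1$. Hence $\tilde U\ge\tilde J-1$. The other term in the equation for $U_t$ is
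$$P_{t-n+1}-\Gamma=\max\{J_{t-n}-\Gamma,\ U_{t-2n+2}-(2n-2)\}.$$
Here $J_{t-n}-\Gamma\le\tilde J-1\le\tilde U$. By (\ref{slow}), $U_{t-2n+2}-(2n-2)\le U_{t-2}-2\le2J_{t-2}-V_t\le\tilde U$. So $U_t=\tilde U$ and $J_t=\tilde J$, which proves all the claims.\qedhere
\end{itemize}
\end{proof}

From now on we use the following quantities:
$$I_t=\max_{s\le t}J_s,\qquad Y_t=t-I_t,\qquad F_t=I_t-I_{t-m},\qquad E_t=\min_{s\le t}\{F_s+Y_t-Y_s\}.$$
One can think of $I_t$ as the time lost by the junction, of $Y_t$ as its working time, and of $F_t$ as the time lost during the last $m$ steps. Both $I$ and $Y$ are nondecreasing, $I_t=0$ for $t\le0$, and $0\le E_t\le F_t\le m$.

\begin{coro}\label{ineq}
For each $i$, the difference $x_i^t-Y_t/4$ is bounded in $t$. So the system recovers if and only if $I$ is bounded, and it freezes if and only if $Y$ is bounded above. Moreover:
\begin{align}
 &I_t\ge I_{t-n}+E_{t-n}-\Delta-4 &&\text{for all }t,\label{low}\\
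 &I_t\le\max\{I_{t-1},\ I_{t-n}+E_{t-n}-\Delta+1\} &&\text{for }t\notin\C.\label{up}
\end{align}
\end{coro}

\begin{proof}
We have $I_t-1\le J_t\le I_t$ and $J_t-1\le U_t\le J_t+m$. This gives the first assertion for $u$ and $v$. Lemma~\ref{four} and (\ref{road}) extend it to the other counters. Next, by (\ref{R2}) and the definition of $E$,
$$U_t=\min_{s\le t}\{2J_s-J_{s-m}+t-s\},\qquad I_t+E_t=\min_{s\le t}\{2I_s-I_{s-m}+t-s\}.$$
So $I_t+E_t-2\le U_t\le I_t+E_t+1$. Finally (\ref{R1}) gives $J_t+2\ge2J_t-J_{t-2}\ge U_{t-n}-\Delta$ for all $t$, and $J_t\le\max\{J_{t-2},U_{t-n}-\Delta\}$ for $t\notin\C$.
\end{proof}

%--------------------------
\section{Finding the critical closure without control}
%--------------------------

Let $k=\lceil m/n\rceil\ge2$. In the long road limit, $k=\lceil\mu\rceil$ for large $n$. The $k$-bonacci constant $\varphi=\varphi_k\in(1,2)$ is defined by $\varphi^{-1}+\dots+\varphi^{-k}=1$. It satisfies $\varphi+\varphi^{-k}=2$.

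\begin{theo}\label{free}~
\begin{itemize}
\item[(i)] The system recovers under every schedule with $|\C|<(\Delta-1)/(\varphi_k-1)$.
\item[(ii)] Consider the long road limit with
\begin{equation}\label{range}
 \delta<\frac{\varphi_k-1}{\varphi_k+1}\,(\mu-k+1),
\end{equation}
and let $\veps>0$. For $n$ large enough, every single closure $\C=\{1,\dots,T\}$ with $T\ge(1+\veps)\Delta/(\varphi_k-1)$ freezes the system.
\end{itemize}
\end{theo}

\begin{rema}
The mechanism is the following. A closure of length $T$ stops the non priority road for $2T$ steps, since the priority queue is served first. This stop reaches the entrance of the road $n$ steps later and blocks the junction for about $T-\Delta$ steps. The successive stops obey approximately $\gamma_{l+1}=\gamma_l+\dots+\gamma_{l-k+1}-\Delta$, and they either die out or grow.

For $1<\mu\le2$, the critical duration is $\Delta$ times the golden ratio, and (\ref{range}) covers the upper $23.6\%$ of the region D. By (i), under (\ref{range}) no way of splitting the closure freezes the system with an asymptotically smaller total duration.
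\end{rema}

\begin{proof}[Proof of (i)]
The weights $\pi_j=\varphi^{j-k-1}$, $1\le j\le k$, have sum $1$. So $\Phi_t=I_t-\sum_j\pi_jI_{t-jn}$ is nonnegative. Expanding, we find
\begin{equation}\label{factor}
 \Phi_t-\varphi\,\Phi_{t-n}=I_t-2I_{t-n}+I_{t-(k+1)n}.
\end{equation}
Call $t$ an \emph{echo} if $t\notin\C$ and $I_t>I_{t-1}$. At an echo, (\ref{up}) and $E_{t-n}\le F_{t-n}\le I_{t-n}-I_{t-(k+1)n}$ give $\Phi_t\le\varphi\Phi_{t-n}-\Delta+1$. For $t\in\C$ we have $\Phi_t\le\Phi_{t-1}+1$. At all other times $\Phi_t\le\Phi_{t-1}$.

Put $c=\Delta-1-(\varphi-1)|\C|>0$. By induction, $\Phi_t\le|\C\cap[1,t]|$ for all $t$, and $\Phi_t\le\Phi_{t-n}-c$ at every echo. After the last closure, $\Phi$ does not increase between echoes. Infinitely many echoes would thus give $\limsup\Phi\le\limsup\Phi-c$, which is impossible. So $I$ is eventually constant.
\end{proof}

\begin{proof}[Proof of (ii)]
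Put $\Delta'=\lceil\Delta\rceil$ and $K=m-n-\Delta'$. We compare $Y$ with the integer sequence defined by $y_t=\min\{t,0\}$ for $t\le T$ and
\begin{equation}\label{ideal}
 y_t=\min\{y_{t-1}+1,\ z^*_{t-n}-K\}\qquad\text{for }t>T,
\end{equation}
where $z_t=2y_t-y_{t-m}$ and $z_t^*=\max_{s\le t}z_s$. There are four steps.
\begin{itemize}
\item \emph{The stops of $y$.} Since $z_s=s+m$ for $s\le0$, we have
\begin{equation}\label{start}
 z^*_{t-n}-K\ge\Delta'+\min\{t,n\}.
\end{equation}
As $z^*$ is nondecreasing, $y_t-y_{t-1}$ is always $1$ (a \emph{busy} step) or $0$ (an \emph{idle} step). The sequence $z$ increases by at least $1$ at a busy step and does not increase at an idle step.

We construct times $\alpha_l<\beta_l$ with three properties: $z_{\alpha_l}=z^*_{\alpha_l}$; the steps in $(\alpha_l,\beta_l]$ are idle; and the following steps are busy until the time $\alpha_{l+1}$ at which $y$ reaches $z_{\alpha_l}-K$. By (\ref{start}) we can take $\alpha_0=0$ and $\beta_0=T$. Suppose that $\alpha_l$ and $\beta_l$ are constructed.

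If $z_{\alpha_{l+1}}\le z_{\alpha_l}$, then by (\ref{ideal}) and induction all the steps after $\alpha_{l+1}$ are idle, and $z^*$ stays equal to $z_{\alpha_l}$. The construction ends.

Otherwise, let $\tau_l\in[\beta_l,\alpha_{l+1})$ be the last time at which $z^*=z_{\alpha_l}$, and put $\beta_{l+1}=\tau_l+n$. We have $z_{\alpha_{l+1}}=z^*_{\alpha_{l+1}}$, and $z^*_{\tau_l+i}\ge\min\{z_{\alpha_l}+i,\ z_{\alpha_{l+1}}\}$ for $i\ge0$. So (\ref{ideal}) gives the three properties at the index $l+1$, provided that $\beta_{l+1}>\alpha_{l+1}$. This inequality is proved in the third step. We write $\gamma_l=\beta_l-\alpha_l$, and note that $\gamma_{l+1}<n$.

\item \emph{Two inequalities.} Let $c_l$ be the number of idle steps in $(\alpha_l-m,\alpha_l]$. Then $z_{\alpha_l}=y_{\alpha_l}+m-c_l$, so that
\begin{equation}\label{len}
 \alpha_{l+1}-\beta_l=n+\Delta'-c_l,\qquad \gamma_{l+1}+\Delta'=\tau_l-\beta_l+c_l .
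\end{equation}
For $l<0$ we set $\alpha_l=\beta_l=ln$, $\gamma_l=0$ and, by convention, $c_l=\Delta'$. The first identity of (\ref{len}) remains true. The number of busy steps in $(\alpha_{l-k+1},\alpha_l]$ is therefore
$$L_l=\sum_{i=1}^{k-1}(n+\Delta'-c_{l-i}).$$
The window $(\alpha_l-m,\alpha_l]$ either contains this interval or is contained in it. So for $l\ge0$,
\begin{equation}\label{cl}
 c_l\ge\min\Big\{\sum_{i=1}^{k-1}\gamma_{l-i},\ m-L_l\Big\}.
\end{equation}
Let $f$ be the number of idle steps in $(\tau_l+1-m,\tau_l+1]$. The inequality $z_{\tau_l+1}\ge z_{\alpha_l}+1$ means that $f\le\tau_l-\beta_l+c_l$. Comparing this window with $(\alpha_{l-k+1},\tau_l+1]$, we find that $f\ge\sum_{i=0}^{k-1}\gamma_{l-i}$ or $f\ge m-L_l-(\tau_l+1-\beta_l)$. With (\ref{len}) we obtain
\begin{equation}\label{gl}
 \gamma_{l+1}+\Delta'\ge\min\Big\{\sum_{i=0}^{k-1}\gamma_{l-i},\ \frac{m-1-L_l+c_l}2\Big\}.
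\end{equation}
This derivation does not use the sign of $\gamma_{l+1}$.

\item \emph{Comparison with the critical sequence.} Let $\hat T=\Delta'/(\varphi-1)$. Define $\hat\gamma_l=0$ for $l<0$, $\hat\gamma_0=\hat T$, and $\hat\gamma_l=\sum_j\pi_j\hat\gamma_{l-j}$ for $l\ge1$. Then $0\le\hat\gamma_l\le\hat T$. The partial sums $\Sigma_l=\sum_{i\le l}\hat\gamma_i$ satisfy $\Sigma_l-\sum_j\pi_j\Sigma_{l-j}=\hat T$ for $l\ge0$. The expansion (\ref{factor}) then gives $\Sigma_{l+1}-2\Sigma_l+\Sigma_{l-k}=-\Delta'$, that is,
$$\hat\gamma_{l+1}+\Delta'=\hat\gamma_l+\hat c_l,\qquad\text{where }\hat c_l=\sum_{i=1}^{k-1}\hat\gamma_{l-i}\quad(l\ge0).$$
Put $\hat c_l=\Delta'$ for $l<0$, and define $\hat L_l$ from $\hat c$ as $L_l$ is defined from $c$. This sum telescopes, and $\hat L_l\le(k-1)n+\hat T-\hat\gamma_l$. With
$$\eta=m-(k-1)n-1-\Delta'-2\hat T,$$
we get $m-1-\hat L_l\ge\eta+\Delta'+\hat T+\hat\gamma_l\ge\eta+\hat c_l+2\hat\gamma_l$.

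The differences $\xi_l=\gamma_l-\hat\gamma_l$ and $\zeta_l=c_l-\hat c_l$ vanish for $l<0$. For $l\ge0$, (\ref{cl}) and (\ref{gl}) now give
\begin{align*}
 \zeta_l&\ge\min\Big\{\sum_{i=1}^{k-1}\xi_{l-i},\ \eta+\sum_{i=1}^{k-1}\zeta_{l-i}\Big\},\\
 \xi_{l+1}&\ge\min\Big\{\sum_{i=0}^{k-1}\xi_{l-i},\ \frac12\Big(\eta+\sum_{i=0}^{k-1}\zeta_{l-i}\Big)\Big\}.
\end{align*}
Let $\kappa=\min\{T-\hat T,\ \eta/5\}$. By (\ref{range}) and the assumption on $T$, the ratio $\kappa/n$ is bounded below by a positive constant for large $n$. Keeping one term in each sum of the first line, and two in each sum of the second, we obtain by induction
$$\xi_l\ge\kappa\max\{l,1\},\qquad\zeta_l\ge\kappa\max\{l-1,0\}\qquad(l\ge0).$$
In particular $\gamma_{l+1}>0$, as the first step required. Since $\kappa l\le\gamma_l<n$ for $l\ge1$, the construction ends at an index $l\le n/\kappa$. By (\ref{len}), $y$ is constant from some time $\alpha\le T+C_1n$ on, with $C_1$ independent of $n$ and $T$. From that time on, $z^*=y_\alpha+K$.

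\item \emph{Return to $(DS)$.} Define $Z$ and $Z^*$ from $Y$ as $z$ and $z^*$ are defined from $y$. Then $E_t=Y_t+m-Z_t^*$. We have $Y_t=y_t$ for $t\le T$. For $t>T$, Corollary~\ref{ineq} gives
$$\min\{Y_{t-1}+1,\ Z^*_{t-n}-K-2\}\le Y_t\le\min\{Y_{t-1}+1,\ Z^*_{t-n}-K+4\}.$$
So a bound $|Y-y|\le C$ up to a time $t\ge T$ implies the bound $3C+4$ up to the time $t+n$. Hence $|Y-y|\le C_2$ up to the time $\alpha+m$, with $C_2$ independent of $n$ and $T$.

Put $\bar Z=Z^*_{\alpha+m}$. Then $Y_\alpha\ge\bar Z-K-4C_2$. If $t>\alpha+m$ and $Z^*_{t-1}=\bar Z$, then $Y_t\le\bar Z-K+4$, and
$$Z_t\le2Y_t-Y_\alpha\le\bar Z-K+8+4C_2.$$
This is at most $\bar Z$ for large $n$, because $K/n\to\mu-1-\delta>0$. By induction $Z^*$ stays equal to $\bar Z$, and $Y$ is bounded above.\qedhere
\end{itemize}
\end{proof}

\begin{rema}\label{deep}
Some restriction on $\delta$ is needed in (ii). If $\Delta\ge m/2+1$, which $(H)$ allows for long roads with $2<\mu<4$, the system recovers from a single closure of any length. Indeed, as long as $I$ has not exceeded $T$, we have for $s\ge0$
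$$I_s+E_s\le\min\big\{s,\ T+\max\{T+m-s,0\}\big\}\le T+m/2,$$
and (\ref{up}) shows that $I$ does not increase after the time $T$.
\end{rema}

%--------------------------
\section{Finding the critical closure with control}
%--------------------------

We now allow further closures after the first one. For $\mu>1$, let $(S_j)$ be the random walk started at $0$ whose steps are $+1$ and $-\mu$, each with probability $1/2$. We define
$$R(\mu)=\tfrac12\,\Ex\,\nu,\qquad\text{where }\nu=\min\{j:S_j<0\}.$$
This is finite because the drift is negative.

\begin{lemm}\label{SA}(Sparre Andersen, see Feller~\cite[XII.7]{Fel})
For every real random walk started at $0$ and every $0\le z<1$,
$$\sum_{j\ge0}z^j\,\Pb(S_1\ge0,\dots,S_j\ge0)=\exp\sum_{j\ge1}\frac{z^j}j\,\Pb(S_j\ge0).$$
\end{lemm}

The next lemma collects standard consequences for our walk.

\begin{lemm}\label{Rprop}
We have
\begin{equation}\label{Rsum}
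 \log R(\mu)=\sum_{i,l\ge1,\ l/i\ge\mu}\frac{2^{-(i+l)}}{i+l}\binom{i+l}{i}.
\end{equation}
So $R$ is strictly decreasing and left continuous, and it is discontinuous exactly at the rationals. Moreover $R(k)=1/(\varphi_k-1)$ for every integer $k\ge2$, and $R(\mu)\ge\mu/(2\mu-2)$.
\end{lemm}

\begin{proof}
Let $z\to1$ in Lemma~\ref{SA}. The left side tends to $\Ex\,\nu$. On the right, sort the paths by their numbers $l$ of up steps and $i$ of down steps. The terms with $i=0$ add up to $\log2$, and the others give (\ref{Rsum}).

Reversing the order of the steps, we have $\Ex\,\nu=\sum_j\Pb(S_j=\max_{i\le j}S_i)=1/(1-\omega)$, where $\omega$ is the probability that $S_j\ge0$ for some $j\ge1$. For $\mu=k$, the process $\varphi_k^{S_j}$ is a martingale, so the walk climbs from $-k$ to $0$ with probability $\varphi_k^{-k}$. Thus $2(1-\omega)=1-\varphi_k^{-k}=\varphi_k-1$. Finally, Wald's identity gives $(\mu-1)R(\mu)=\Ex|S_\nu|\ge\mu/2$.
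\end{proof}

We use the notations:
$$e=\Big\lfloor\frac{m-n}2\Big\rfloor,\quad j_0=\Big\lceil\frac me\Big\rceil,\quad D=\Delta+4,\quad B=\big\lceil(j_0+1)(j_0+k+3)D\big\rceil .$$
In the long road limit, $B/\Delta$ is bounded by a constant which depends only on $\mu$.

\begin{theo}\label{ctrl}~
\begin{itemize}
\item[(i)] If $T<(\Delta-2)R(m/n)$, there is a finite schedule containing $\{1,\dots,T\}$ under which the system recovers. Also, every number between $\frac14-\frac{\Delta-2}{4(m-n)}$ and $\frac14$ is the average flow $\lim x_i^t/t$ of some schedule.
\item[(ii)] Assume $4B<m-n$, and let $\C$ be a schedule, finite or not, under which the system does not freeze. Then
$$\liminf_{t\to\infty}\frac{x_i^t}t\ge\frac14-\frac{\Delta+4}{4(m-n-2B)}.$$
If moreover $\C$ contains $\{1,\dots,T\}$, then
$$T\le(\Delta+4)\,R\Big(\frac{m-2B}{n+2B}\Big).$$
\end{itemize}
\end{theo}

For (ii) we must exclude that a schedule avoids the gridlock by means of very long stops. Remark~\ref{deep} shows that long stops can be harmless when $\Delta$ is large. The following lemma shows that they are always fatal when $\Delta$ is small.

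\begin{lemm}\label{small}
If $4B<m-n$ and the system does not freeze, then $F_t\le B$ for all $t$.
\end{lemm}

\begin{proof}
Note that $B\le e$. All intervals below are intervals of integers. Put
$$G_t=I_{t-n}-I_{t-m},\qquad A_i(t)=[t-i(n+e),\ t-in],\qquad\theta=j_0(j_0+3)D.$$
We start with four facts, which carry information backward in time.
\begin{itemize}
\item[(a)] \emph{$E_{t-n}+G_t\le F_t+D$.} This is (\ref{low}).

\item[(b)] \emph{If $F_t+D<E_{t-m}+e$ and $s\in A_1(t)$, then every time $\sigma$ attaining the minimum in $E_s$ satisfies $\sigma>t-m$, and $F_s\le F_t+D$.}

By (\ref{low}), $E_s\le D+I_t-I_s$. If $\sigma\le t-m$, then $E_s\ge E_{t-m}+Y_s-Y_{t-m}$. Together these give $F_t+D\ge E_{t-m}+s-t+m\ge E_{t-m}+e$, a contradiction. So $\sigma>t-m$. Since $F_\sigma\le E_s$, we get $F_s\le F_\sigma+I_s-I_\sigma\le D+I_t-I_\sigma\le D+F_t$.

\item[(c)] \emph{If $E\ge c$ on $[t-(i+1)m,t]$ and $F_t+iD<c+e$, then $F\le F_t+iD$ on $A_i(t)$.}

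This follows from (b) by induction, since $A_{i+1}(t)$ is the union of the $A_1(s)$ for $s\in A_i(t)$.

\item[(d)] \emph{If $G\le(j_0+3)D$ on $A_{j_0}(t)$, then $F_{t-(j_0+1)n}\le\theta$.}

Let $s=t-j_0n$. Add the inequalities $I_{s-n-ie}-I_{s-n-(i+1)e}\le G_{s-ie}$ for $0\le i<j_0$, and use $j_0e\ge m$.
\end{itemize}
Let $\Theta=\{t:F_t\le\theta\}$. We conclude in three steps.
\begin{itemize}
\item \emph{$\Theta$ contains arbitrarily large times.} Let $f=\liminf_{t\to\infty}F_t$. Since $Y_s\to\infty$ and $E_s\le m$, the minimizers in $E_s$ tend to infinity with $s$. So $\liminf E_s\ge f$. Take $t$ arbitrarily large with $F_t\le f+D$ and $E\ge f-D$ on $[t-(j_0+1)m,t]$. As $(j_0+2)D<e$, (c) gives $F\le f+(j_0+1)D$ on $A_{j_0}(t)$. By (a), $G\le(j_0+3)D$ there, and (d) applies.

\item \emph{If $t\in\Theta$, then $\Theta$ meets $[t-(j_0+1)m,\ t-1]$.} If the hypothesis of (d) holds, we are done. Otherwise take $s\in A_{j_0}(t)$ with $G_s>(j_0+3)D$. As $\theta+(j_0+1)D<e$, (c) with $c=0$ gives $F_s\le\theta+j_0D$. Then (a) gives $E_{s-n}<\theta$. By (b) applied at $s$, a minimizer $\sigma$ in $E_{s-n}$ lies in $(s-m,s-n]$. It satisfies $F_\sigma\le E_{s-n}<\theta$.

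\item By these two steps, $\Theta$ meets every interval of $(j_0+1)m$ integers. Given $s$, choose $t\in\Theta$ with $j_0n\le t-s<j_0n+(j_0+1)m$, and put $i=\lfloor(t-s)/n\rfloor$. Then $j_0\le i\le j_0+(j_0+1)k$, so $\theta+iD<B\le e$. Also $s\in A_i(t)$, because $ie\ge m>n$. By (c) with $c=0$, we get $F_s\le\theta+iD\le B$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ctrl}]
The first two steps prove (i), and the last two prove (ii).
\begin{itemize}
\item \emph{Following a target.} Call $(H_t)$ a \emph{target} if $H_t=0$ for $t\le0$, if $0\le H_t-H_{t-1}\le1$, and if
\begin{equation}\label{sub}
 2H_t\le H_{t+n}+H_{t-m}+\Delta-2\qquad\text{for all }t.
\end{equation}
Given a target, close the junction at the time $t$ if and only if $I_{t-1}+1\le H_t$. We claim that $H_t-2<J_t\le H_t$ for all $t$, and argue by induction.

If $t\in\C$, then $J_t=J_{t-1}+1\le H_t$, and $H-J$ does not increase. If $t\notin\C$, then $J_t\ge I_{t-1}-1>H_t-2$. Moreover, by (\ref{R2}) and (\ref{sub}),
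$$U_{t-n}-\Delta\le2H_{t-n}-H_{t-n-m}+2-\Delta\le H_t,$$
so (\ref{R1}) gives $J_t\le H_t$. This proves the claim.

If $H_t=t$ on $[0,T]$, the schedule contains $\{1,\dots,T\}$. If $H$ is eventually constant, the system recovers. In that case the schedule is also finite: the junction cannot stay closed forever since $J\le H$, and once $I_{t-1}+1$ exceeds the final value of $H$ it stays open.

\item \emph{Two targets.} The solutions of (\ref{sub}) include $0$. They are preserved by translations in time, by adding constants and by taking maxima. Thus $H_t=\max\{ct,0\}$ is a target for $0\le c\le(\Delta-2)/(m-n)$. By Corollary~\ref{ineq} it gives the average flow $(1-c)/4$.

For an integer $t$, let $\nu_t\ge0$ be the first time at which the walk started at $t$, with equally likely steps $+n$ and $-m$, is negative. For an integer $L\ge1$ put
$$h(t)=\frac{\Delta-2}2\,\Ex\min\{\nu_t,L\},\qquad g(t)=\max_{i\ge0}\{h(t+i)-i\}.$$
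The function $h$ is nondecreasing, zero for $t<0$, and eventually constant. Conditioning on the first step shows that it satisfies (\ref{sub}). Since $T<(\Delta-2)R(m/n)$, we can choose $L$ with $h(0)\ge T$. Then $g$ satisfies (\ref{sub}), has increments in $[0,1]$, and is eventually constant. Also $g(0)\ge T$, and $g(t)=\max\{g(0)+t,0\}$ for $t\le0$. Therefore
$$H_t=\max\{g(t-T)-g(0)+T,\ 0\}$$
is an eventually constant target with $H_t=t$ on $[0,T]$.

\item \emph{A linear inequality.} Under the assumptions of (ii), Lemma~\ref{small} gives $F\le B\le m/2$. For $s\le t$, write $t-s=im+i'$ with $0\le i'<m$. Then
$$2(I_t-I_s)\le2iB+2\min\{i',B\}\le t-s+B.$$
So $2I_s+t+B-s\ge2I_t$ for $s\le t$. This is also clear for $t<s\le t+B$. Hence
$$I_{t+B}+E_{t+B}=\min_{s\le t+B}\{2I_s-I_{s-m}+t+B-s\}\ge2I_t-I_{t+B-m}.$$
With (\ref{low}) we obtain, for every $t$,
\begin{equation}\label{harm}
 2I_t\le I_{t+(n+B)}+I_{t-(m-B)}+D.
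\end{equation}

\item \emph{Stopping the walk.} Let $(X_j)$ start at $t\ge0$, with equally likely steps $n+B$ and $-(m-B)$. Let $\nu'$ be the first time at which it is negative. By Wald's identity, $\Ex\,\nu'\le2(t+m)/(m-n-2B)$. By (\ref{harm}), $I_{X_j}+jD/2$ is a submartingale. Stop it at $\min\{\nu',j\}$. Since $I_{X_{\nu'}}=0$, and $I_s\le s$ for $s\ge0$,
$$I_t\le\big(t+j(n+B)\big)\,\Pb(\nu'>j)+\frac D2\,\Ex\,\nu'.$$
Letting $j\to\infty$ gives $I_t\le\frac D2\,\Ex\,\nu'$. With Corollary~\ref{ineq}, this proves the bound on the flow.

If $\C$ contains $\{1,\dots,T\}$, take $t=T$. Then $I_T=T$, and $F_T=\min\{T,m\}\le B$ forces $T\le B$. So for $j\ge1$ we have $X_j\le X_j-T+jB$. The right side is a walk started at $0$ with steps $n+2B$ and $-(m-2B)$. Therefore $\frac12\Ex\,\nu'\le R\big(\frac{m-2B}{n+2B}\big)$.\qedhere
\end{itemize}
\end{proof}

\begin{coro}\label{limit}
Let $\mu>1$ and $0<\veps<1$. There is $\delta_0>0$ such that, in the long road limit with $\delta<\delta_0$, the following hold for $n$ large enough.
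\begin{itemize}
\item If $T\le(1-\veps)R(\mu)\Delta$, the system recovers under some finite schedule containing $\{1,\dots,T\}$.
\item If $T\ge(1+\veps)R(\mu)\Delta$, it freezes under every schedule containing $\{1,\dots,T\}$.
\item The infimum $\chi$ of $\liminf x_1^t/t$ over the schedules which do not freeze the system satisfies $|\chi-\lambda_*|\le\veps\,(1/4-\lambda_*)$.
\end{itemize}
\end{coro}

\begin{proof}
We have $R(m/n)\ge R(\mu)$, because $m/n\le\mu$. Also $\limsup B/n$ is at most $\delta$ times a constant depending only on $\mu$. So Theorem~\ref{ctrl} applies for small $\delta$. The first two claims follow from it and from the left continuity of $R$. The third follows by comparing its two bounds on the flow with the formula for $\lambda_*$.
\end{proof}

\begin{rema}
By Lemma~\ref{Rprop}, the thresholds without and with control are values of the same function:
$$R(\lceil\mu\rceil)\,\Delta\qquad\text{and}\qquad R(\mu)\,\Delta .$$
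If $\mu$ is an integer, control gains nothing to first order. If it is not, then for small $\delta$ and long roads there are closures which freeze the system when the junction is reopened for good, and from which it recovers when the junction is closed again at suitable times. The ratio $R(\mu)/R(\lceil\mu\rceil)$ tends to infinity as $\mu$ decreases to $1$. The left continuity of $R$ is the reason for rounding $m=\lfloor\mu n\rfloor$ downward.
\end{rema}

%--------------------------
\section{Conclusion}
%--------------------------

For long roads near the end of the saturation phase, we have measured the disturbance which takes the system from the eigenvalue $1/4$ to the eigenvalue $0$. Without control, the critical closure is given by the $k$-bonacci constant on the whole range (\ref{range}). With control, it is given to first order in $d_2-d$ by a mean ruin time, which jumps at every rational ratio of the road sizes. To the same order, the middle eigenvalue is the lowest flow that a schedule of closures can maintain without gridlock. The conditions for recovery hold under $(H)$ alone. We have not determined the exact thresholds deeper in the region D, where Remark~\ref{deep} shows a different behaviour, nor in the region B of~\cite{Far09}, where the junction is not saturated.

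\begin{thebibliography}{9}

\bibitem{ACG} X.~Allamigeon, P.~Capetillo and S.~Gaubert: \emph{Stationary regimes of piecewise linear dynamical systems with priorities}, arXiv:2411.12437, 2024.

\bibitem{Dag} C.~F.~Daganzo: \emph{The nature of freeway gridlock and how to prevent it}, Research Report, Institute of Transportation Studies, Berkeley, 1995.

\bibitem{Far09} N.~Farhi: \emph{Solving the additive eigenvalue problem associated to a dynamics of a 2D-traffic system}, arXiv:0904.0628, 2009.

\bibitem{FGQa} N.~Farhi, M.~Goursat and J.-P.~Quadrat: \emph{Piecewise linear concave dynamical systems appearing in the microscopic traffic modeling}, Linear Algebra and its Applications 435, 2011. Preprint version: arXiv:0911.4672.

\bibitem{FGQb} N.~Farhi, M.~Goursat and J.-P.~Quadrat: \emph{The traffic phases of road networks}, Transportation Research Part C 19, 2011. arXiv:1302.0908.

\bibitem{Fel} W.~Feller: \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, second edition, Wiley, 1971.

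\bibitem{GJG} Q.-J.~Gan, W.-L.~Jin and V.~V.~Gayah: \emph{Analysis of traffic statics and dynamics in a signalized double-ring network: a Poincar\'e map approach}, arXiv:1506.03122, 2015.

\bibitem{New} G.~F.~Newell: \emph{A simplified theory of kinematic waves in highway traffic}, Parts I--III, Transportation Research Part B 27, 1993.

\end{thebibliography}
\end{document}
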